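\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Single-Comparison Recovery Proof \\ for Generalized Sparse Regression Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A codeword of a generalized sparse regression code (GSPARC) is a sum of $K$ modulated columns of a dictionary matrix. The match and decode (MAD) algorithm detects these terms one at a time. Sinha and Kannu proved that MAD is exact without noise when $K$ lies below two thresholds, one for column errors and one for symbol errors. We prove their theorem in full from a single inequality. We compare the decoder's choice with one suitably chosen transmitted term, and find that the two are too strongly correlated to be different. The same comparison also gives a stronger guarantee, which covers bounded noise and constellations with unequal amplitudes. For noiseless phase shift keying (PSK), we show that the stronger guarantee is the best possible in terms of mutual coherence.
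\end{abstract}

\section{Introduction}

Sparse regression codes (SPARC) carry information in the choice of a few columns from a large dictionary matrix. With random dictionaries and long blocks, they are reliable at rates up to the capacity of the Gaussian channel \cite{joseph}. The chosen columns can carry further information through PSK modulation \cite{hsieh}. For short blocks, Sinha and Kannu \cite{sinha,sinha21} combined deterministic dictionaries with greedy decoding. Their main analytical result \cite[Theorem~2]{sinha} is a noiseless recovery guarantee for the MAD decoder, stated in terms of the dictionary coherence $\mu$ and the constellation coherence $\gamma$.

Coherence guarantees for greedy algorithms have a long history. Orthogonal matching pursuit (OMP) recovers every $K$-sparse signal when $(2K-1)\mu<1$ \cite{tropp}. A short proof is given in \cite{wang}, and the threshold is shown to be sharp in \cite{cai}. A recent condition for OMP in \cite{makurin} sets one term aside from the sum of cross correlations, as we also do. These results involve no symbol decisions. For binary symbols, the decision feedback detector of Xie, Eldar and Goldsmith \cite{xie} is a close predecessor of MAD, with a coherence guarantee for both the support and the symbols.

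The closest earlier proof is the one in \cite{sinha}. It sorts the decoder's candidates into three classes: correct, wrong in the symbol only, and wrong in the column. It bounds the metric on each class, and then compares the first bound with each of the other two. That proof is already elementary, and ours uses the same basic fact, that each cross term is at most $\mu$. We make the following contributions.

We replace the three metric estimates and their two comparisons by one inequality. The idea is to let the decoder choose first, and to pick the transmitted term for comparison afterwards, so that all the other terms avoid the columns of both. The two kinds of error then need no separate estimates. The proof uses no auxiliary lemma or outside result.

As a by-product, we improve the symbol threshold from $d^2/2$ to $d$, where $d$ is the minimum distance of the PSK constellation, and show that the resulting condition is sharp. The proof of the original theorem does not depend on these additions.

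Section~\ref{sec:enco} describes the codes. Section~\ref{sec:deco} recalls the decoder and gives the proof, followed by the stronger guarantee. Section~\ref{sec:conc} concludes, and the Appendix contains the examples for sharpness.

\section{Generalized SPARC Encoding} \label{sec:enco}

Let $\vec{A}$ be a real or complex $N\times L$ dictionary matrix with unit norm columns $\vec{a}_1,\dots,\vec{a}_L$. Let $\mc{M}$ be a finite constellation of non-zero symbols. We call $b\vec{a}_i$, with $b\in\mc{M}$, the \emph{atom} with column $i$ and symbol $b$. A codeword is a sum of $K$ atoms on distinct columns,
\begin{align}
\vec{s} &= \sum_{k=1}^{K}\beta_k\vec{a}_{\alpha_k}, \label{eq:cw}
\end{align}
and these atoms are its \emph{terms}. There are two encoders in \cite{sinha}. Sub-block structure encoding (SSE) divides the columns into $K$ sub-blocks, possibly of different sizes, and takes one column from each. Sub-block free encoding (SFE) has no such restriction. Our results hold for both.

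Inner products are linear in the first argument. The mutual coherence of the dictionary is
\begin{align*}
\mu &= \max_{i\neq j}|\ip{\vec{a}_i}{\vec{a}_j}|.
\end{align*}
We call $\mc{M}$ a PSK constellation if all its symbols have modulus one; they need not be equally spaced. Its coherence is then
\begin{align*}
\gamma &= \max\{\re(b^*\beta) : b,\beta\in\mc{M},\ b\neq\beta\},
\end{align*}
with $\gamma=-\infty$ if there is only one symbol.

\section{Decoding Algorithm} \label{sec:deco}

\subsection{Match and Decode Algorithm}

Given an observation $\vec{y}$, the MAD algorithm \cite{sinha} starts with the residual $\vec{r}=\vec{y}$ and with all columns available. It repeats the following steps $K$ times, and outputs the selected columns and symbols.
\begin{enumerate}
\item Among the atoms on available columns, select an atom $\vec{u}$ which maximizes
\begin{align}
\re\ip{\vec{r}}{\vec{u}}-\tfrac12\|\vec{u}\|^2. \label{eq:metric}
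\end{align}
Ties may be broken in any way.
\item Subtract $\vec{u}$ from $\vec{r}$. Discard its column (SFE) or its whole sub-block (SSE).
\end{enumerate}
For PSK, all atoms have unit norm, so the first step simply maximizes $\re\ip{\vec{r}}{\vec{u}}$.

\subsection{Performance Guarantee of MAD Algorithm}

We now prove the recovery guarantee. If $\mu=0$, both thresholds below are read as $+\infty$.

\begin{theorem}[Sinha and Kannu \cite{sinha}] \label{thm:main}
Let $\mc{M}$ be a PSK constellation, and suppose that
\begin{align}
K &< \min\left\{\frac{1+\mu}{2\mu},\ \frac{1+2\mu-\gamma}{2\mu}\right\}. \label{eq:cond}
\end{align}
Then, for every codeword $\vec{s}$, MAD applied to $\vec{y}=\vec{s}$ returns exactly the transmitted columns and symbols.
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond} says that $1-2(K-1)\mu>\max\{\mu,\gamma\}$.

Assume inductively that all earlier selections were correct. The residual $\vec{r}$ is then the sum of the undetected terms, all of which are still available. Let $\vec{u}$ be the atom selected next. Write $\vec{r}=\vec{v}+\vec{w}$, where $\vec{v}$ is an undetected term, \emph{taken on the column of $\vec{u}$ if possible}. Each of the at most $K-1$ terms in $\vec{w}$ then avoids the columns of both $\vec{u}$ and $\vec{v}$. Since the metric of $\vec{u}$ is at least that of $\vec{v}$,
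\begin{align}
0 &\leq \re\ip{\vec{v}+\vec{w}}{\vec{u}-\vec{v}} \nonumber\\
&\leq \re\ip{\vec{v}}{\vec{u}}-1+2(K-1)\mu. \label{eq:one}
\end{align}
Thus $\re\ip{\vec{v}}{\vec{u}}$ exceeds $\mu$, so the two atoms have the same column. It also exceeds $\gamma$, so they have the same symbol. Hence this selection is correct too.
\end{proof}

\subsection{A Sharp Performance Guarantee}

When $\vec{u}$ and $\vec{v}$ share a column and carry nearby symbols, the interference $\vec{w}$ changes their metrics by almost the same amount. Separate bounds on the two metrics lose this cancellation. Our comparison retains it, since $\vec{w}$ is tested only against $\vec{u}-\vec{v}$.

For a general constellation, let $b_{\min}$ and $b_{\max}$ be the smallest and largest moduli of its symbols. Let $d$ be its minimum distance, with $d=\infty$ if there is only one symbol.

\begin{theorem} \label{thm:strong}
Let $\vec{y}=\vec{s}+\vec{n}$, where $|\ip{\vec{n}}{\vec{a}_i}|\leq\eta$ for all $i$, and set $\epsilon=(K-1)\mu b_{\max}+\eta$. MAD returns exactly the transmitted columns and symbols if
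\begin{align}
2\epsilon &< \min\{(1-\mu)b_{\min},\ d\}. \label{eq:strong}
\end{align}
\end{theorem}

\begin{proof}
Use the same induction and the same choice of $\vec{v}$, with the noise included in $\vec{w}$. Writing $\vec{u}=b\vec{a}_i$ and $\vec{v}=\beta\vec{a}_j$, we have $|\ip{\vec{w}}{\vec{a}_i}|\leq\epsilon$ and $|\ip{\vec{w}}{\vec{a}_j}|\leq\epsilon$. Comparing \eqref{eq:metric} at $\vec{u}$ and $\vec{v}$ gives
\begin{align}
\|\vec{u}-\vec{v}\|^2 &\leq 2\re\ip{\vec{w}}{\vec{u}-\vec{v}}. \label{eq:basic}
\end{align}
If $i\neq j$, the right side is at most $2\epsilon(|b|+|\beta|)$, while the left side is at least
\begin{align*}
(1-\mu)(|b|^2+|\beta|^2) &\geq (1-\mu)b_{\min}(|b|+|\beta|).
\end{align*}
This contradicts \eqref{eq:strong}, so $i=j$. Now \eqref{eq:basic} gives $|b-\beta|^2\leq2\epsilon|b-\beta|$. Hence $|b-\beta|\leq2\epsilon<d$, and $b=\beta$.
\end{proof}

Inequality \eqref{eq:basic} is the standard ``basic inequality'' of least squares estimation (see \cite[Ch.~6]{buhlmann}), applied to one iteration. The least squares reading of the MAD metric appears in \cite[Theorem~1]{sinha} for $K=1$. For $\mc{M}=\{\pm1\}$, condition \eqref{eq:strong} becomes $1-(2K-1)\mu>2\eta$, which has the same form as the condition in \cite{xie}.

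For any PSK constellation without noise, \eqref{eq:strong} reads
\begin{align}
2(K-1)\mu &< \min\{1-\mu,\ d\}. \label{eq:sharp}
\end{align}
Condition \eqref{eq:cond} is the same inequality with $1-\gamma=d^2/2$ in place of $d$. As $d\leq2$ when there are at least two symbols, \eqref{eq:cond} implies \eqref{eq:sharp}, and the right side is strictly improved whenever $\gamma>\mu$. Table~\ref{tab:k} evaluates both conditions for $\mu=1/\sqrt{N}$, the coherence of the dictionaries built from mutually unbiased bases in \cite{sinha}.

\begin{table}[h]
\centering
\caption{Largest guaranteed $K$ for equally spaced PSK.}
\label{tab:k}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{$N=64$} & \multicolumn{2}{c|}{$N=256$} \\ \cline{2-5}
 & by \eqref{eq:cond} & by \eqref{eq:sharp} & by \eqref{eq:cond} & by \eqref{eq:sharp} \\ \hline
QPSK & 4 & 4 & 8 & 8 \\ \hline
8-PSK & 2 & 4 & 3 & 7 \\ \hline
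16-PSK & 1 & 2 & 1 & 4 \\ \hline
\end{tabular}
\end{table}

Finally, the threshold in \eqref{eq:sharp} cannot be raised for any PSK constellation.

\begin{theorem} \label{thm:tight}
Fix a PSK constellation, $K\geq2$ and $0<\mu\leq1/K$ such that $2(K-1)\mu\geq\min\{1-\mu,d\}$. There are a dictionary of coherence $\mu$ and a noiseless codeword on which MAD fails for some way of breaking ties. If the last inequality is strict, it fails however ties are broken.
\end{theorem}

The proof is in the Appendix. Since \eqref{eq:sharp} first fails at a value $\mu\leq1/(2K-1)<1/K$, the stated range includes the threshold and an interval above it.

\section{Conclusions} \label{sec:conc}

We derived the noiseless recovery theorem for MAD from one comparison, between the selected atom and a transmitted term chosen in response to it. The same comparison handles bounded noise and unequal amplitudes, and gives the exact coherence threshold for every PSK constellation. This threshold is a worst case over all dictionaries of a given coherence. Particular dictionaries may support larger sparsity levels, and a proof of that would have to use more than their coherence.

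\appendix[Proof of Theorem~\ref{thm:tight}]

A common rotation of the constellation and the codeword leaves all metrics unchanged. We may therefore assume that $1\in\mc{M}$ and, if $d<\infty$, that some $b\in\mc{M}$ has $|b-1|=d$.

We specify each dictionary by its Gram matrix. This will be Hermitian of order at most $K+1$, with unit diagonal and all other entries of modulus $\mu$. As $K\mu\leq1$, it is diagonally dominant and hence positive semidefinite, so unit vectors with these inner products exist. The codeword is $\vec{s}=\vec{a}_1+\cdots+\vec{a}_K$. For SSE, these $K$ columns lie in separate sub-blocks, and $\vec{a}_{K+1}$, if present, joins $\vec{a}_K$.

MAD never revises a selection. It is thus enough to find a wrong atom whose first-iteration metric is at least that of every transmitted term, and larger in the strict case.

Suppose first that $1-\mu\leq d$. Take $K+1$ columns, with $\ip{\vec{a}_k}{\vec{a}_l}=-\mu$ for distinct $k,l\leq K$ and $\ip{\vec{a}_k}{\vec{a}_{K+1}}=\mu$ for $k\leq K$. For every $k\leq K$,
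\begin{align*}
\re\ip{\vec{s}}{\vec{a}_{K+1}-\vec{a}_k} &= 2(K-1)\mu-(1-\mu),
\end{align*}
so $\vec{a}_{K+1}$ is the required atom.

Suppose next that $d<1-\mu$. Put $\theta=(b-1)/d$. Then $|\theta|=1$, and $\re b=1-d^2/2$ gives $\re\theta=-d/2$ and $\re(b^*\theta)=d/2$. Take $K$ columns, with $\ip{\vec{a}_k}{\vec{a}_1}=\mu\theta$ for $k\geq2$ and $\ip{\vec{a}_k}{\vec{a}_l}=-\mu$ for distinct $k,l\geq2$. Every off-diagonal entry has real part at most $-\mu d/2$. Hence, for every $k$,
\begin{align*}
\re\ip{\vec{s}}{\vec{a}_k} &\leq 1-(K-1)\mu d/2, \\
\re\ip{\vec{s}}{b\vec{a}_1} &= 1-d^2/2+(K-1)\mu d/2.
\end{align*}
The second quantity exceeds the first by at least $\frac d2\,(2(K-1)\mu-d)$, so $b\vec{a}_1$ is the required atom. \qed

\end{document}
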